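# Security Games with Partial Surveillance: How Long Can an Optimal Attacker Wait?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An, Brown, Vorobeychik and Tambe proved that a Bayesian attacker who pays λ for each complete view of the defender's deployment attacks within about M/λ observations, where M is his largest gap between reward and penalty at a target. His decision problem is therefore a finite MDP. They left open the model in which he sees only part of the deployment and chooses which part. We extend their theorem to this setting. For every Dirichlet prior, the horizon is finite if the attacker has any number of two-outcome sensors, such as inspections of single targets, and at most one further sensor, which is error-free. Two error-free sensors with three outcomes each, or one complete view with detection errors, can make it infinite. For two-outcome sensors and log-concave Dirichlet priors, we also determine the growth rate. Each sensor is used at most 64(M/λ)² times, and this order is optimal over all games and sensors. For fixed deployments and sensors, the horizon is O(M/λ) up to a polylogarithmic factor. That factor disappears if the sensors have equal prices and every outcome is possible under every deployment. In the original model with m resources, we lower the leading constant from 1 to m/(m+1).

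**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Multiagent Systems

**General Terms:** Security, Theory

**Keywords:** Stackelberg Games, Surveillance, Optimal Stopping, Log-concavity

## 1. INTRODUCTION

In a Stackelberg security game, a defender randomizes her deployment and an attacker responds to what he has learned about it [8]. Learning is expensive, so he must decide how long to watch. The defender can predict his decision by backward induction, provided that there is a point by which he is certain to have attacked.

An et al. [2] studied an attacker who makes a fixed number of observations. An, Brown, Vorobeychik and Tambe [1] let him stop optimally. Their main result (Lemma 2 and Theorem 3) is that he attacks once the number of observations exceeds $M/\lambda-\bar\alpha-1$, where $\bar\alpha$ is the total weight of his prior. Each of his observations reveals the entire deployment. Their first footnote proposes, as future work, an attacker who selects the targets that he watches.

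Bounds on the maximum sample size of Bayes procedures have a long history in statistics; see Ray [11]. The closest result with a choice among experiments that we know of is due to Hay et al. [6]. They bound the *expected* number of samples in general selection problems, and show with a two-point prior that the actual number can be unbounded. Their worst-case bound, $1/(4\lambda)-3$, is proved for one Bernoulli arm against a known alternative. Xu et al. [14] study leakage of the status of individual targets, but not sequential learning of the defender's strategy.

The worst-case bounds in [1, 6] rest on one observation being unprofitable after every sufficiently long history. This fails under partial surveillance, because a target that has never been inspected may remain worth inspecting at any time. Moreover, the posterior is no longer Dirichlet, and an inspection of one target changes the value of inspecting the others. We must therefore bound the effect of an observation on the optimal value function itself.

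This paper makes five contributions. (1) In the model of [1], we replace $M/\lambda$ by $\frac{m}{m+1}M/\lambda$ (Theorem 2). (2) For every Dirichlet prior, we extend the finite MDP theorem to any number of two-outcome sensors together with one arbitrary error-free sensor (Theorem 6). (3) For log-concave Dirichlet priors, we show that a two-outcome sensor is used at most $64(M/\lambda)^2$ times (Theorem 7). (4) For the same priors, with the deployments and sensors fixed, we improve this to nearly linear (Theorem 12), and to linear when all sensors are two-outcome, noisy and equally priced (Theorem 14). (5) We give examples attaining the quadratic and linear orders, and show that neither restriction on the additional sensor in (2) can be dropped (Propositions 15 and 16).

## 2. STACKELBERG SECURITY GAMES

There are $n$ targets and $m<n$ resources. The defender has a set $\mathcal A\subseteq\{0,1\}^n$ of $N$ pure strategies, each covering at most $m$ targets. Scheduling constraints are allowed. Her mixed strategy $x$ covers target $i$ with probability $c_i(x)=\sum_Ax_AA_i$.

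An attack on $i$ pays the attacker $R_i$ if the target is uncovered and $P_i\le R_i$ otherwise. His expected payoff is
$$U_i(x)=R_i-(R_i-P_i)c_i(x).$$
Let $M=\max_i(R_i-P_i)>0$. We write $\Delta$ for the open simplex of mixed strategies and measure distances in the 1-norm.

## 3. OPTIMAL STOPPING WITH PARTIAL SURVEILLANCE

The attacker has a finite set $\mathcal S$ of *sensors*. Sensor $s$ has a price $\lambda_s>0$ and a finite outcome set $Y_s$. These sets are disjoint, with union $Y$. Each use of $s$ draws a fresh deployment $A$ from $x$ and reports $y\in Y_s$ with a known probability $q(y|A)$. Thus $y$ has probability
$$\ell_y(x)=\sum_Ax_A\,q(y|A).$$
We discard impossible outcomes and sensors with only one outcome.

A sensor is *binary* if it has two outcomes, *exact* if all its probabilities $q(y|A)$ are 0 or 1, and *noisy* if they are all positive. Viewing a subset of the targets is an exact sensor. Inspecting one target, with or without errors, is a binary sensor. The model of [1] has a single exact sensor, the *complete view*, which reports $A$.

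The prior $\pi_0$ has density proportional to $\prod_Ax_A^{\alpha_A}$, with all $\alpha_A>-1$. Its total weight is $\bar\alpha=\sum_A\alpha_A+N$. An observation vector $o=\langle o_y\rangle$ counts the outcomes seen so far, and determines the posterior
$$\pi_o(dx)\propto\prod_Ax_A^{\alpha_A}\prod_y\ell_y(x)^{o_y}\,dx.$$
We write $o+y$ for $o$ with one more $y$, $\tau$ for the total count, and $\tau_s$ for the number of uses of $s$. Under a belief $\pi$, let $p_y$ and $\sigma_y^2$ be the mean and variance of $\ell_y$. Outcome $y$ changes the belief to $\pi^y=(\ell_y/p_y)\pi$.

At each step the attacker uses a sensor or attacks. For a possibly randomized policy $\rho$, let $v_\rho(x)$ be his expected payoff minus his payments when the defender plays $x$. The value $V(\pi)=\sup_\rho\mathbb E_\pi v_\rho$ satisfies
$$V(\pi)=\max\Big\{\max_i\mathbb E_\pi U_i,\ \max_s\Big[-\lambda_s+\sum_{y\in Y_s}p_yV(\pi^y)\Big]\Big\},$$
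and choosing a maximizer at every step is optimal. These are standard facts for dynamic programs with finitely many actions and nonpositive rewards [13], a form obtained by shifting the payoffs. As in [1], an indifferent attacker attacks. Other ties are broken arbitrarily. We abbreviate $V(\pi_o)$ to $V(o)$.

DEFINITION 1. *The horizon $H$ is the supremum of the number of observations over all histories that occur with positive probability under such an optimal policy.*

**Conventions.** Let $\lambda=\min_s\lambda_s$. We assume $\lambda\le M$, since otherwise $H=0$. In proving upper bounds, we rescale and shift so that $M=1$ and $\max_iR_i=0$. Then $-1\le V\le0$. Targets with $R_i<-1$ and sensors with $\lambda_s>1$ are never chosen, so we exclude them from all policies. Attack payoffs then lie in $[-2,0]$.

## 4. ATTACKER'S DECISION PROBLEM

If the attacker uses sensor $s$ at belief $\pi$, then
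$$\lambda_s=\sum_{y\in Y_s}p_y\big(V(\pi^y)-V(\pi)\big).\tag{1}$$
Let $V_T$ be the optimal value with at most $T$ further observations. An optimal policy pays at most 1 in expectation, so it makes more than $T$ observations with probability at most $1/(\lambda T)$. Cutting it off loses at most 1 on that event. Hence, at every belief,
$$0\le V-V_T\le 1/(\lambda T).\tag{2}$$

### 4.1 Complete Surveillance

We first sharpen the one-step argument of [1] by averaging over the next observation.

THEOREM 2. *If the only sensor is the complete view, the attacker attacks at every observation vector with*
$$\tau\ge\frac{m}{m+1}\cdot\frac M\lambda-\bar\alpha-1.$$
*For each $m$, no smaller constant makes this true of all games and all observation vectors.*

PROOF. Let $c_i$ be the posterior mean coverage, numbered so that $c_1\ge\dots\ge c_n$. Observing $A$ changes $c_i$ by $(A_i-c_i)/(\bar\alpha+\tau+1)$. The best attack payoff therefore rises by at most $Mc_J/(\bar\alpha+\tau+1)$, where $J\le m+1$ is the first target that $A$ leaves uncovered. Put $z_j=\Pr(J=j)$. Since $z_j\le1-c_j$,
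$$\mathbb E c_J\le\sum_{j\le m+1}z_j(1-z_j)\le\frac m{m+1}.$$
From the stated time onward, the best attack payoff minus the payments is a supermartingale. So attacking at once attains $V_T$ for every $T$, and attains $V$ by (2).

For sharpness, take $m+1$ targets with identical payoffs, all $m$-subsets as pure strategies, and equal $\alpha_A$. When all counts are equal, one more observation gains exactly $\frac m{m+1}M/(\bar\alpha+\tau+1)$. □

### 4.2 Partial Surveillance

Intuitively, a sensor is worthless once the attacker knows the distribution of its outcomes, however uncertain he is about everything else. The next two lemmas make this precise.

LEMMA 3. *Let $g$ be a bounded function on $\Delta$, and let $\mathrm{Reg}(\pi)=\mathbb E_\pi g-V(\pi)$. Suppose that each belief $\pi_\beta=(1-\beta)\pi+\beta\pi^y$, $0<\beta<1$, has an optimal policy $\rho$ with $\mathrm{Var}_{\pi_\beta}(g-v_\rho)\le\kappa^2$. Then*
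$$|\mathrm{Reg}(\pi^y)-\mathrm{Reg}(\pi)|\le2\kappa\sigma_y/p_y.$$

PROOF. Write $\pi_\beta=(1+\beta h)\pi$, where $h=\ell_y/p_y-1\ge-1$. The function $\beta\mapsto\mathrm{Reg}(\pi_\beta)$ is concave, and it is continuous on $[0,1]$ by (2). The optimal policy at $\beta$ gives the supergradient
$$\mathbb E_\pi[h(g-v_\rho)]=\mathrm{Cov}_{\pi_\beta}\Big(\frac h{1+\beta h},\,g-v_\rho\Big).$$
The first argument has variance $\mathbb E_\pi[h^2/(1+\beta h)]\le\sigma_y^2/(p_y^2(1-\beta))$. Apply the Cauchy–Schwarz inequality and integrate over $\beta$. □

LEMMA 4. *Sensor $s$ is used only at beliefs with $\lambda_s\le4M\sum_{y\in Y_s}\sigma_y$.*

PROOF. Let $\Gamma$ be the total payment of an optimal policy, $s_t$ its $t$-th sensor, and $\Gamma_t$ its payment from step $t$ onward. Then $\Gamma^2\le2\sum_t\lambda_{s_t}\Gamma_t$. If the expected remaining payment is at most $b$ after every history, conditioning gives
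$$\mathbb E\Gamma^2\le2b\,\mathbb E\Gamma.\tag{3}$$
With $b=1$, this yields $\mathrm{Var}\,\Gamma\le1$. The attack payoff also has variance at most 1. Since $v_\rho(x)$ is the conditional mean of their difference given $x$, its variance is at most 4. Apply Lemma 3 with $g=0$ and $\kappa=2$, and use (1). □

We also need the posterior to concentrate along every history, including very unlikely ones. The argument is in the spirit of Diaconis and Freedman [4].

LEMMA 5. *There is a constant $C_\alpha$, depending only on the prior, such that $\sum_yo_y\sigma_y^2\le C_\alpha\ln(\tau+2)$ under every $\pi_o$.*

PROOF. Let $x^*$ maximize $L=\prod_y\ell_y^{o_y}$ on the closed simplex, and put $Q(x)=\frac12\sum_yo_y(\ell_y(x)-\ell_y(x^*))^2$. The logarithm has second derivative at most $-1$ on $(0,1]$. First-order optimality at $x^*$ therefore gives $L\le L(x^*)e^{-Q}$.

Let $\gamma=1/(\tau+1)$ and $D=(1-\gamma)x^*+\gamma\Delta$. On $D$ we have $L\ge(1-\gamma)^\tau L(x^*)\ge L(x^*)/e$. Hence $\mathbb E_{\pi_o}e^Q\le e/\pi_0(D)$.

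At the point $x=(1-\gamma)x^*+\gamma z$ we have $x_A^{\alpha_A}\ge(\gamma z_A)^{\alpha_A^+}$, where $\alpha_A^+=\max(\alpha_A,0)$. So $\pi_0(D)$ is at least a positive constant times $\gamma^{N-1+\sum_A\alpha_A^+}$. Jensen's inequality and $\sum_yo_y\sigma_y^2\le2\mathbb E_{\pi_o}Q$ finish the proof. □

These lemmas give our extension of Theorem 3 of [1].

THEOREM 6. *Suppose that all sensors are binary, except possibly for one exact sensor. Then $H<\infty$ for every Dirichlet prior, all payoffs and all positive prices. The attacker's problem is thus equivalent to an MDP with finitely many states.*

PROOF. Consider a history of optimal play with $\tau$ observations, of which $\tau_{\rm bin}$ come from binary sensors. The two outcomes of a binary sensor have the same variance. Applying Lemmas 4 and 5 just before its last use gives
$$\tau_s\le1+64C_\alpha\lambda^{-2}\ln(\tau+2).$$
So $\tau_{\rm bin}=O(\ln(\tau+2))$, uniformly over histories. This bounds $\tau$ if all sensors are binary.

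Otherwise, for large $\tau$, the last use of the exact sensor is preceded by $\tau'\ge\tau-\tau_{\rm bin}-1$ observations. Consider the belief at that moment and an outcome $y$ of that sensor. Condition further on the deployments behind all $\tau'$ observations. Then $x$ is Dirichlet with total weight $\bar\alpha+\tau'$, and $\ell_y$ is a sum of its coordinates. The conditional variance of $\ell_y$ is at most $1/\tau'$.

The number of these deployments with $q(y|A)=1$ lies between $o_y$ and $o_y+\tau_{\rm bin}$. So the conditional mean of $\ell_y$ lies in a fixed interval of length at most $\tau_{\rm bin}/\tau'$. It follows that
$$\sigma_y^2\le1/\tau'+(\tau_{\rm bin}/\tau')^2.$$
For large $\tau$, this contradicts Lemma 4. □

## 5. BOUNDING THE HORIZON

Throughout this section, **all $\alpha_A\ge0$**, so the prior is log-concave. This includes the uniform prior, the default in the experiments of [1]. The letter $C$ denotes constants that depend only on $\mathcal A$ and the probabilities $q(y|A)$. They do not depend on the payoffs, the prices or $\alpha$.

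### 5.1 A Uniform Bound

We use three known facts.

- **(F1)** Marginals of log-concave functions are log-concave [10].
- **(F2)** If $\gamma$ is log-concave and integrable on $(0,\infty)$, then the sequence $\frac1{j!}\int_0^\infty t^j\gamma(t)\,dt$, $j=0,1,\dots$, is log-concave [9, Section 5].
- **(F3)** A real random variable with a log-concave density lies more than $\Lambda>1$ standard deviations from its mean with probability at most $e^{1-\Lambda}$ [9, Section 5].

Under $\pi_o$, the variable $\ell_y$ is either constant or, by (F1), has density $t^{o_y}$ times a log-concave function. By (F2),
$$\sigma_y^2\le p_y^2/(o_y+1).\tag{4}$$
The same holds when the density of $\pi_o$ is restricted to an affine subspace that meets $\Delta$. For a binary sensor with outcomes $y,y'$, inequality (4) gives $\sigma_y(\sqrt{o_y+1}+\sqrt{o_{y'}+1})\le1$, and so
$$\sigma_y^2\le1/(\tau_s+2).\tag{5}$$
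Combining (5) with Lemma 4 proves the following.

THEOREM 7. *If all $\alpha_A\ge0$, a binary sensor $s$ is used at most $64(M/\lambda_s)^2$ times, whatever other sensors are available.*

### 5.2 Stability of Beliefs

To reach a linear bound, we must replace $\sigma_y$ by $\sigma_y^2$ in Lemma 4. The first step is to show that a small change in one well-known quantity moves the rest of the belief only slightly. For Gaussian factors, the analogue of the next lemma is the uniform boundedness of weighted least-squares solutions [12]. Its one-dimensional step is the argument behind Efron's monotonicity theorem [5].

LEMMA 8. *Let $a_1,\dots,a_J$ be linear functionals that separate the points of a finite-dimensional normed space $E$. There is a constant $\chi$, depending only on these data, with the following property. Let each $f_j$ be log-concave, positive on a bounded open interval, and zero elsewhere. Let $\mu_b$ have density proportional to $\prod_jf_j(a_j(u)+b_j)$ on $E$. Whenever $\mu_b$ and $\mu_{b'}$ are defined, every 1-Lipschitz $\varphi$ satisfies*
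$$|\mathbb E_{\mu_b}\varphi-\mathbb E_{\mu_{b'}}\varphi|\le\chi\|b-b'\|_\infty.$$

PROOF. We use induction on $\dim E$, the case of dimension 0 being trivial. The set of $b$ for which $\mu_b$ is defined is open and convex. We can therefore pass from $b$ to $b'$ inside it by small steps in single coordinates, of total length at most $J\|b-b'\|_\infty$. It suffices to treat one step, $b_j'=b_j-\delta$ with $\delta>0$.

If $a_j=0$, the law does not change. Otherwise fix $u_0$ with $a_j(u_0)=1$, and write $u=tu_0+u'$ with $u'\in\ker a_j$. Given $t$, the law of $u'$ has the same form on $\ker a_j$, with offsets $b_i+ta_i(u_0)$ for $i\ne j$. It does not involve $b_j$. By induction, $\mathbb E[\varphi\mid t]$ is Lipschitz in $t$, with a constant depending only on $E$ and the functionals.

Put $f(t)=f_j(t+b_j)$. By (F1), there is a log-concave $\gamma$ such that the densities of $t$ under $\mu_b$ and $\mu_{b'}$ are proportional to the first two of
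$$f(t)\gamma(t),\qquad f(t-\delta)\gamma(t),\qquad f(t-\delta)\gamma(t-\delta).$$
By log-concavity of $f$ and $\gamma$, these three laws increase in likelihood ratio order, and hence stochastically. The third is the first translated by $\delta$. So corresponding quantiles of the first two differ by at most $\delta$, and coupling by quantiles proves the claim. □

We now imagine that some of the $\ell_y(x)$ are revealed to the attacker. For $B\subseteq Y$, let
$$E_B=\Big\{u\in\mathbb R^{\mathcal A}:\ \sum_Au_A=0,\ \ \ell_y(u)=0\text{ for all }y\in B\Big\}.$$
A *$B$-slice* is a translate $F$ of $E_B$ that meets $\Delta$. Its *rank* is the dimension of the span of the functionals $\ell_y$, $y\in Y$, restricted to $E_B$. Let $d$ be the rank for $B=\emptyset$. If all sensors are binary, then $d\le|\mathcal S|$. Let $\pi_{o,F}$ be the belief obtained by restricting the density of $\pi_o$ to $F$ and normalizing.

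COROLLARY 9. *Let $F,F'$ be $B$-slices at distance at most $\delta$. Let $o,w$ be observation vectors, and let $0\le\epsilon_y\le2\delta$. The means of a 1-Lipschitz function under $\pi_{o+w,F}$ and under the law proportional to $\prod_y(\ell_y+\epsilon_y)^{w_y}\,\pi_{o,F'}$ differ by at most $C\delta$.*

PROOF. We may assume $\delta\le1/2$. Write $F=\xi+E_B$ and $F'=\xi'+E_B$ with $\|\xi-\xi'\|\le\delta$. Apply Lemma 8 on $E_B$ to the coordinate functionals and two copies of each $\ell_y$. The factors are $t^{\alpha_A}$, $t^{o_y}$ and $t^{w_y}$ on $(0,3)$, and the offsets differ by at most $3\delta$. Translating from $\xi$ to $\xi'$ adds at most $\delta$. □

### 5.3 A Nearly Linear Bound

Fix an integer $T\ge3$ and put $\Lambda=1+6\ln T$. Write $V_k(o,F)=V_k(\pi_{o,F})$. We call $K\ge1$ an *increment bound for rank $r$* if
$$|V_k(o+y,F)-V_k(o,F)|\le K\frac{\sigma_y^2}{p_y}+\frac1T\tag{6}$$
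for all slices $F$ of rank $r$, all $o$ and $y$, and all $k\le T$. The moments are taken under $\pi_{o,F}$. At rank 0, observations do not change the belief, so $K=1$ works.

The induction on the rank alternates between two statements. Small increments yield a policy that works well on all nearby slices. Such policies in turn yield small increments at the next rank. The first step uses the telescoping argument of the simulation lemma [7]. To control rare outcomes, the attacker deliberately adds noise to his own observations.

LEMMA 10. *Let $K$ be an increment bound for rank $r$, and let $F$ be a $B$-slice of rank $r$. For all $o$, $k\le T$ and $\delta>0$, there is a single policy, making at most $k$ observations, whose value under $\pi_{o,F'}$ is at least $V_k(o,F)-CK\Lambda\delta$ for every $B$-slice $F'$ within distance $\delta$ of $F$.*

PROOF. If $\delta>1/2$, attack a target with $R_i=0$ at once. Otherwise, replace each outcome, independently with probability $\delta$, by a uniformly random outcome of the same sensor. Feed the resulting *records* to the optimal $k$-step policy for $\pi_{o,F}$.

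Let $x\sim\pi_{o,F'}$, and suppose that the first $t$ records have counts $w$. The policy acts on the belief $\pi_{o+w,F}$. The true posterior given the records is the second law in Corollary 9, with $\epsilon_y=\delta/((1-\delta)|Y_s|)$ for $y\in Y_s$.

Suppose that the policy next uses $s$. Let $p_y$ be the probability that it assigns to record $y$, and let $p_y'$ be the true probability. Corollary 9 gives $|p_y'-p_y|\le C\delta$, and the added noise gives $p_y'\ge\delta/|Y|$. Hence $p_y\le Cp_y'$.

Now track $V_{k-t}(o+w,F)$ minus the payments so far. By the Bellman equation, its true expected change in this step is
$$\sum_{y\in Y_s}(p_y'-p_y)\big[V_{k-t-1}(o+w+y,F)-V_{k-t-1}(o+w,F)\big].$$
By (6) and (4), the absolute value of this sum is at most
$$C\delta\Big(K\sum_{y\in Y_s}\frac{p_y'}{w_y+1}+\frac1T\Big).$$
The inner sum is the conditional mean of $1/(w_y+1)$ at the outcome $y$ that is actually recorded. Along any history, these realized terms total at most $|Y|(1+\ln T)$. So the total expected change is at most $CK\Lambda\delta$ in absolute value.

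When the policy attacks target $i$, the value $V_{k-t}(o+w,F)$ equals the mean of $U_i$ under $\pi_{o+w,F}$. By Corollary 9, this is within $C\delta$ of the true conditional mean. □

LEMMA 11. *If $K$ is an increment bound for rank $r-1$, then $CK\Lambda^3$ is an increment bound for rank $r$.*

PROOF. Fix a $B$-slice $F$ of rank $r$, together with $o$, $y$ and $k\le T$. Write $p=p_y$ and $\sigma=\sigma_y$. If $\ell_y$ is constant on $F$, there is nothing to prove. Otherwise, for $t\in\ell_y(F\cap\Delta)$, the sets $F_t=\{x\in F:\ell_y(x)=t\}$ are $(B\cup\{y\})$-slices of rank $r-1$. The distance between $F_t$ and $F_{t'}$ is at most $C|t-t'|$.

Let $\nu$ be the law of $t=\ell_y(x)$ under $\pi_{o,F}$. Observing $y$ changes this law to $\nu'=(t/p)\nu$ and leaves the conditional beliefs $\pi_{o,F_t}$ unchanged. Put $\Phi(t)=V_k(o,F_t)$. For a policy $\rho$ with at most $k$ observations and a finite measure $\mu$, define
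$$D_\rho(t)=\Phi(t)-\mathbb E_{\pi_{o,F_t}}v_\rho\in[0,T+2],\qquad Q(\mu)=\inf_\rho\int D_\rho\,d\mu.$$
Then
$$V_k(o,F)=\int\Phi\,d\nu-Q(\nu),\qquad V_k(o+y,F)=\int\Phi\,d\nu'-Q(\nu').$$

By Lemma 10, $\Phi$ is $L$-Lipschitz with $L=CK\Lambda$. The two integrals therefore differ by $|\mathrm{Cov}_\nu(t,\Phi(t))|/p\le L\sigma^2/p$.

To compare the other terms, let $I=\{t:|t-p|\le\Lambda\sigma\}$ and $Q_I=Q(\mathbf 1_I\nu)$. Lemma 10, applied at $F_p$, gives one policy with $D_\rho\le2L\Lambda\sigma$ throughout $I$. Thus $Q_I\le2L\Lambda\sigma$.

By (F1) and (F3), $\nu(I^c)\le T^{-6}$. Since $\sigma\le p$ by (4), Cauchy–Schwarz gives $\nu'(I^c)\le\sqrt2\,T^{-3}$. Under either measure, $I^c$ contributes at most $1/T$ to the integral of any $D_\rho$. On $I$ we have $|t/p-1|\le\varepsilon$, where $\varepsilon=\Lambda\sigma/p$. Since $D_\rho\ge0$, it follows, even if $\varepsilon>1$, that
$$Q_I\le Q(\nu)\le Q_I+\tfrac1T,\qquad(1-\varepsilon)Q_I\le Q(\nu')\le(1+\varepsilon)Q_I+\tfrac1T.$$
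Therefore $|Q(\nu')-Q(\nu)|\le2L\Lambda^2\sigma^2/p+1/T$, and (6) holds with the constant $3L\Lambda^2$. □

THEOREM 12. *Let all $\alpha_A\ge0$, and let the sensors be arbitrary. Sensor $s$ is used at $\pi_o$ only if*
$$\lambda_s\le CM\ln^{3d}(2M/\lambda)\sum_{y\in Y_s}\sigma_y^2.$$
*Consequently, a binary sensor $s$ is used at most $C(M/\lambda_s)\ln^{3d}(2M/\lambda)$ times. If all sensors are binary, then*
$$H\le C\,\frac M\lambda\,\ln^{3d}\frac{2M}\lambda.$$

PROOF. Take $T=\lceil4/\lambda^2\rceil$. Applying Lemma 11 $d$ times gives an increment bound $K\le C\ln^{3d}(2/\lambda)$ for rank $d$. By (1), (2) and (6),
$$\lambda_s\le K\sum_{y\in Y_s}\sigma_y^2+\frac1T+\frac1{\lambda T}\le K\sum_{y\in Y_s}\sigma_y^2+\frac{\lambda_s}2.$$
The remaining claims follow from (5). □

### 5.4 A Linear Bound for Noisy Sensors

Suppose now that all prices equal $\lambda$. To remove the logarithms, we compare the attacker with one who knows the whole vector $\ell(x)=\langle\ell_y(x)\rangle$. The gap between them is $O(\lambda^{1/3})$, the scale familiar from Chernoff's sequential testing problem [3].

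Call a belief *regular* if its density with respect to the prior is a function of $\ell(x)$. Every $\pi_o$ is regular, and mixing and updating preserve regularity. Let $\bar U_i(x)$ be the prior mean of $U_i$ on the $Y$-slice through $x$. Replacing $U_i$ by $\bar U_i$ changes the value of no policy under a regular belief. We make this replacement, also in the definition of $v_\rho$. Lemma 3 remains valid for regular beliefs, with the same proof.

By Corollary 9, $\bar U_i$ is a $C$-Lipschitz function of $\ell(x)$. Extend it to a $C$-Lipschitz function on $\mathbb R^Y$. Let $g=\max_i\bar U_i$ and $\mathrm{Reg}(\pi)=\mathbb E_\pi g-V(\pi)$.

LEMMA 13. *If all prices equal $\lambda$, then $|\mathrm{Reg}(o+y)-\mathrm{Reg}(o)|\le C\lambda^{1/3}/\sqrt{o_y+1}$. From any $\pi_o$, an optimal policy makes at most $C\lambda^{-2/3}$ observations in expectation.*

PROOF. Use every sensor $k$ times, and substitute the empirical frequencies for $\ell(x)$ to obtain estimates $\hat U_i$. By Hoeffding's inequality, the error $\zeta=2\max_i|\hat U_i-\bar U_i(x)|$ satisfies $\mathbb E[\zeta^6\mid x]\le Ck^{-3}$.

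Taking $k=\lceil\lambda^{-2/3}\rceil$ and attacking the empirically best target shows that $\mathrm{Reg}\le C\lambda^{1/3}$ at every regular belief. The expected payment of an optimal policy is at most $\mathrm{Reg}$. This proves the second claim, and (3) gives $\mathbb E\Gamma^2\le C\lambda^{2/3}$.

Next suppose that attacking $i$ is optimal at a regular belief. Put $X=g-\bar U_i\in[0,2]$, so that $\mathbb EX\le C\lambda^{1/3}$. For $0<z\le1$, consider taking $k$ further observations from each sensor, and switching to the empirically best target if it leads $i$ by more than $z$. A switch gains at least $\max(X,z)-\zeta$. If there is no switch, then $X\le z+\zeta$. In both cases the gain is at least
$$(X-2z)^+-\zeta\mathbf 1\{\zeta>z\}.$$
The expected gain cannot exceed the cost. Choosing $k=\lceil\lambda^{-1/4}z^{-5/4}\rceil$, we obtain
$$\mathbb E(X-2z)^+\le Ck\lambda+Ck^{-3}z^{-5}\le C\lambda^{3/4}z^{-5/4}.$$
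Splitting the integral $\mathbb EX^2=4\int_0^1\mathbb E(X-2z)^+dz$ at $z=\lambda^{1/3}$ gives $\mathbb EX^2\le C\lambda^{2/3}$.

For an optimal policy, $g-v_\rho=\mathbb E[X+\Gamma\mid x]$, where $X$ refers to the target finally attacked. So Lemma 3 applies with $\kappa=C\lambda^{1/3}$, and (4) gives the first claim. □

THEOREM 14. *If all $\alpha_A\ge0$ and all sensors are binary, noisy and of price $\lambda$, then $H\le CM/\lambda$.*

PROOF. Let $\eta=\min_{y,A}q(y|A)>0$. Suppose that $s$ is used at $o$. Fix $y\in Y_s$ and put $\delta=1/(\tau_s+2)$.

For any $w$ and any 1-Lipschitz $\varphi$, Corollary 9 with $B=\{y\}$ shows that $\mathbb E_{\pi_{o+w}}[\varphi\mid\ell_y=t]$ is $C$-Lipschitz in $t$. Taking moments under $\pi_{o+w}$ and using (5) and $p_y\ge\eta$, we get
$$|\mathbb E_{\pi_{o+y+w}}\varphi-\mathbb E_{\pi_{o+w}}\varphi|=\frac{|\mathrm{Cov}(\ell_y,\varphi)|}{p_y}\le\frac{C\sigma_y^2}{p_y}\le C\delta.\tag{7}$$

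Let $x\sim\pi_o$, but run the policy that is optimal for $\pi_{o+y}$. Let $w$ count its observations, and let $\tau'$ be their final number. As in Lemma 10, track $\mathrm{Reg}(o+y+w)$ plus the payments so far. By (7), the policy misjudges each outcome probability, and its final loss $g-\bar U_i$, by at most $C\delta$. Telescoping and Lemma 13 give
$$\mathrm{Reg}(o)\le\mathrm{Reg}(o+y)+C\delta\Big(1+\lambda^{1/3}\,\mathbb E\sum_{t\le\tau'}\sum_{y'\in Y_{s_t}}\frac1{\sqrt{w_{y'}+1}}\Big),$$
where $w$ is evaluated just before step $t$.

Each outcome of the chosen sensor has probability at least $\eta$. The expectation is therefore at most $1/\eta$ times the expected sum over realized outcomes, and hence at most $C\,\mathbb E\sqrt{\tau'}$. Since $\pi_o\le\pi_{o+y}/\eta$, Lemma 13 gives $\mathbb E\tau'\le C\lambda^{-2/3}$. Thus $\mathrm{Reg}(o)-\mathrm{Reg}(o+y)\le C\delta$.

The posterior mean of $g$ is a martingale, so (1) becomes
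$$\lambda=\sum_{y\in Y_s}p_y\big(\mathrm{Reg}(o)-\mathrm{Reg}(o+y)\big)\le\frac C{\tau_s+2}.$$
Summing the resulting bound on $\tau_s$ over the sensors completes the proof. □

## 6. LOWER BOUNDS ON THE HORIZON

All examples in this section have the uniform prior, $R_i=1$ and $P_i=0$, so $M=1$.

PROPOSITION 15. *Consider two targets and one resource, which is always deployed. The only sensor reports the status of target 1 correctly with probability $(1+\epsilon)/2$. If $60\lambda<\epsilon\le1$, then $H\ge1/(30\epsilon\lambda)-2$.*

PROOF. Put $\theta=U_2-U_1\in(-1,1)$. A *hit*, meaning a report that target 1 is covered, has probability $(1+\epsilon\theta)/2$. After $k$ hits and $k$ misses, the density of $\theta$ is proportional to $(1-\epsilon^2\theta^2)^k$. Let $\mathbb E_k$ denote this expectation, and put $J_k=\mathbb E_k[\theta^2(1-\epsilon^2\theta^2)]$.

At this state, target 2 is a best attack. Observing once and switching to target 1 on a miss gains $\frac\epsilon2\mathbb E_k\theta^2\ge\frac\epsilon4J_k$. After one extra hit, target 2 is still best. Observing twice and switching on two misses then gains
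$$\mathbb E_k\big[(1+\epsilon\theta)\tfrac14(1-\epsilon\theta)^2(-\theta)\big]=\tfrac\epsilon4J_k.$$

Let $b=\min\{1,1/(\epsilon\sqrt{k+1})\}$. Bernoulli's inequality gives
$$\int_0^1\theta^2(1-\epsilon^2\theta^2)^{k+1}d\theta\ge\int_0^b\theta^2(1-\theta^2/b^2)\,d\theta=\frac{2b^3}{15}.$$
Also $\int_0^1(1-t^2)^kdt=\prod_{j=1}^k\frac{2j}{2j+1}\le1/\sqrt{k+1}$, so $\int_0^1(1-\epsilon^2\theta^2)^kd\theta\le b$. Both gains are therefore at least $\epsilon b^2/30$.

This exceeds $2\lambda$ whenever $k+1<1/(60\epsilon\lambda)$. Along the history in which hits and misses alternate, the attacker makes two observations for each such $k$. □

Taking $\epsilon=61\lambda$, with $\lambda\le1/61$, gives $H\ge1/(1830\lambda^2)-2$. So Theorem 7 has the optimal order among bounds that hold for all sensors, and the constants in Theorems 12 and 14 must depend on the sensors. Taking $\epsilon=1/2$ shows that Theorem 14 has the optimal order. Taking $\epsilon=1$ shows that Theorem 12 is optimal for exact inspections up to its logarithmic factor.

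The next examples exploit outcomes that say nothing about the question for which the sensor was bought.

PROPOSITION 16. *The horizon can be infinite with (a) two exact sensors, each viewing two targets and having three outcomes, or (b) a single complete view that overlooks each resource independently with any fixed probability $\eta\in(0,1)$.*

PROOF. In both games, the pure strategies are those that leave exactly one target uncovered. Let $x_i=U_i$ be the probability that this target is $i$, and put $\theta=x_1+x_2$. As long as the likelihood depends only on $\theta$, the ratio $x_1/\theta$ is uniform and independent of $\theta$. In that case
$$\mathbb E[x_2(x_2-x_1)]=\mathbb E\theta^2/6.$$

(a) There are four targets, and the sensors view $\{1,2\}$ and $\{3,4\}$. Suppose that every view so far has shown both targets covered. The likelihood then depends only on $\theta$. By symmetry, assume $\mathbb E\theta\ge1/2$, so that target 1 is a best attack. Viewing $\{1,2\}$ and switching to target 2 if it is uncovered gains $\mathbb E\theta^2/6\ge1/24$. If both prices are below $1/24$, the attacker never stops along such a history, whichever sensors he chooses.

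(b) There are three targets. Suppose that every view so far has detected only a resource at target 3, an outcome of probability $\eta(1-\eta)\theta$. Then $\theta\sim\mathrm{Beta}(\tau+2,1)$, so target 1 is a best attack and $\mathbb E\theta^2\ge1/2$. Observing again, and switching to target 2 if resources are detected at both 1 and 3, gains at least $(1-\eta)^2/12$. At any lower price, the attacker never stops along this history.

In both cases, every finite part of the history has positive probability. □

## 7. OPTIMAL ATTACK AND DEFENSE STRATEGIES

Under the assumptions of Theorem 6, backward induction from any upper bound on $H$ computes an exactly optimal attacker policy. With binary sensors and all $\alpha_A\ge0$, Theorem 7 gives an explicit starting depth.

Fix a deterministic optimal policy. Let $\mathcal O$ be the finite set of reachable observation vectors at which it attacks, and let $\psi(o)$ be the target attacked. Let $n(o)$ count the outcome sequences along which the policy reaches $o$. If $U_i^d(x)$ is the defender's expected payoff from an attack on $i$, her optimal commitment against this policy maximizes the polynomial
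$$\sum_{o\in\mathcal O}n(o)\prod_y\ell_y(x)^{o_y}\;U^d_{\psi(o)}(x)$$
over the closed simplex. This is the counterpart of the program DF-OPT in [1], with path counts in place of multinomial coefficients.

## 8. CONCLUSIONS

The finite MDP theorem of An et al. extends, for every Dirichlet prior, to an attacker who chooses among binary sensors and one exact sensor. It can fail with a second exact sensor or with errors in a complete view. For binary sensors and log-concave Dirichlet priors, the worst-case number of uses of a sensor is quadratic in $M/\lambda$ over all games and sensors. For fixed deployments and sensors, it is at most linear up to logarithms, and at most linear when the sensors are noisy and equally priced.

Three questions remain open. We do not know whether the logarithmic factor is needed for exact inspections, or what the optimal rate is when some $\alpha_A$ is negative. We also do not know whether the horizon is finite when every pair of targets can be viewed at the same price.
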